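# Adaptive Synthesis Without a Reset: Playing Optimally from Every Starting Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a game with a specification in robust Linear Temporal Logic (rLTL), an adaptive strategy secures, after every play prefix, the best truth value that can still be enforced. Nayak, Neider, and Zimmermann compute such strategies in doubly-exponential time, using a monitor that is started together with the play. We ask what happens if the controller is never reset, so that it must be adaptive for all starting points at once.

We show that deciding whether such an *uninitialized* adaptive strategy exists is 3EXPTIME-complete, already for a fixed arena and plain LTL formulas. The same holds for strongly adaptive strategies. Triply-exponential memory is sufficient, and it can be necessary in games where three states suffice with a reset. We also characterize the formulas that admit an uninitialized adaptive strategy in every finite arena. The criterion consists of two inequalities and is PSPACE-complete to check. For these formulas, and for all formulas of the form $\boxdot\psi$, doubly-exponential time and memory suffice.

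## 1 Introduction

A reactive system is usually designed against the worst environment and then deployed in a milder one. It should therefore notice when the environment makes a mistake and take advantage of it. Nayak, Neider, and Zimmermann [14] formalized this for robust LTL [19], whose five truth values measure how well a specification is satisfied. Their *adaptive* strategies enforce the best possible value after every play prefix. Their *strongly adaptive* strategies also give the environment opportunities to make mistakes. Adaptive strategies always exist and can be computed in doubly-exponential time, like winning strategies in LTL games.

This notion assumes that the controller knows when the play began, since the best enforceable value depends on everything that has happened since then. The assumption can fail. Hardware is often built without a reset line, and a running service is judged by each client from the moment that client arrives. Such a controller should be adaptive whichever step turns out to be the first.

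For plain correctness, the problem is well understood. Henzinger, Krishnan, Kupferman, and Mang [11] call such systems *uninitialized*. For an LTL formula $\varphi$ it suffices to synthesize "always $\varphi$", which again takes doubly-exponential time. This reduction does not work for adaptivity, because different starting points call for different values, and these values change as the environment moves.

So, can a controller be adaptive without being initialized, and at what cost? We give three answers.

1. **Existence.** A formula admits an uninitialized adaptive strategy in every finite arena if and only if it satisfies two inequalities. Roughly, a prefix must never reverse a strict preference, and a loop that improves the value must do at least as well when repeated forever. Checking this is PSPACE-complete (Theorem 2).
2. **Memory.** There are games with formulas of size polynomial in $n$ that have an adaptive strategy with three states, while uninitialized adaptive strategies exist but need $2^{2^{2^n}}$ states (Theorem 3).
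3. **Complexity.** Deciding whether a given game has an uninitialized adaptive strategy is 3EXPTIME-complete, and likewise for strongly adaptive strategies (Theorem 5).

Thus, adaptivity and the absence of a reset each leave LTL synthesis doubly exponential, but together they cost a further exponential.

Section 2 fixes notation. Section 3 defines the new strategies, computes them, and settles when they exist. Section 4 contains the lower bounds. The longer proofs are given in the appendix.

*Related Work.* The closest works are [14] and [11], whose requirements we combine. Other ways of exploiting a benign environment include good-enough synthesis [1], optimal LTLf synthesis [6], and adaptive strategies for GR(1) games [12]. These evaluate the specification from a single starting point. To our knowledge, optimality for all starting points at once has not been studied.

Our two inequalities are weak forms of two of the "fairly mixing" conditions of Gimbert and Zielonka [8], which together with a third are sufficient for memoryless optimal play. They are also relatives of the monotonicity and progress-consistency conditions of Bouyer et al. [3]. As in [3,9], one-player arenas turn out to be decisive. The property we characterize is different, since our strategies may use any amount of memory.

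Bozzelli, Murano, and Sorrentino [4] proved that model checking ATL\* with linear past is 3EXPTIME-complete. Their formulas can nest strategy quantifiers and past operators, whereas the formulas in our lower bound have neither. Our reduction uses nested counters in the style of Stockmeyer [18]. It also uses the idea, familiar from games of incomplete information [16], of checking a computation at a place that its author does not know in advance.

## 2 Preliminaries

*Robust Linear Temporal Logic.* Fix an rLTL formula $\varphi$ with $|\varphi|$ subformulas. Let $\mathcal P$ be its set of propositions and $\Sigma=2^{\mathcal P}$. The semantics [19] assigns to each $\alpha\in\Sigma^\omega$ a value $\mathcal V(\alpha)$ in
$$\mathbb B_4=\{0000<0001<0011<0111<1111\}.$$
The four bits of $\boxdot\psi$ state that the first bit of $\psi$ holds always, the second almost always, the third infinitely often, and the fourth at least once. An implication has value $1111$ if the value of its premise is at most that of its conclusion. Otherwise, it has the value of its conclusion.

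Formulas built with $\neg,\wedge,\vee$, next, until, and eventually take only the values $0000$ and $1111$, and they agree with LTL. We call them LTL formulas and write $\mathbf X,\mathbf U,\mathbf F$ for their temporal operators.

*Types and Residuals.* Let $L_b=\{\alpha\mid\mathcal V(\alpha)\ge b\}$. The translation of [19] defines the languages $L_b$ by LTL formulas that have $O(|\varphi|)$ distinct subformulas in total. The *type* of $\alpha$ is the set of these subformulas, including all propositions, that $\alpha$ satisfies. Let $T\le 2^{O(|\varphi|)}$ be the number of types of words.

The type of $a\alpha$ is determined by the letter $a$ and the type of $\alpha$. The tableau construction [2] yields a Büchi automaton with $2^{O(|\varphi|)}$ states that has, for each type, a state accepting exactly the words of that type.

For $u\in\Sigma^*$ and $L\subseteq\Sigma^\omega$, let $u^{-1}L=\{\gamma\mid u\gamma\in L\}$. A *residual* is a language $u^{-1}L_b$. Membership in a residual depends only on the type, so we represent residuals as sets of types.

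*rLTL Games.* A game consists of $\varphi$ and a finite arena $(V,E,\lambda)$ without dead ends, where $V=V_0\uplus V_1$ and $\lambda\colon V\to\Sigma$. A *play* is an infinite path $\rho$, and its value is $\mathcal V(\lambda(\rho))$. Player 0 (he) maximizes this value and Player 1 (she) minimizes it. A *play prefix* is a nonempty finite path.

A strategy $\sigma$ for Player 0 maps each play prefix ending in $V_0$ to a successor of its last vertex. It has memory size $m$ if it is computed by a machine with $m$ states that reads the play. A *$(\sigma,\mathtt p)$-play* is a play that begins with $\mathtt p$ and follows $\sigma$ afterwards. The prefix $\mathtt p$ itself need not follow $\sigma$.

We use two standard results. A Büchi automaton with $s$ states has an equivalent deterministic parity automaton with $2^{O(s\log s)}$ states and $O(s)$ colors [15]. A parity game with $m$ vertices and $k$ colors can be solved, with uniform memoryless strategies, in time polynomial in $m+2^k$ [5].

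*Adaptive Strategies.* The following notions are from [14]. Let $\mathrm{val}(\mathtt p)$ be the largest $b$ such that, for some $\sigma$, all $(\sigma,\mathtt p)$-plays have value at least $b$. A move of Player 0 cannot raise $\mathrm{val}$, and a move of Player 1 cannot lower it. A move that changes $\mathrm{val}$ is a *bad move*. A strategy $\sigma$ is *adaptive* if, for every $\mathtt p$, all $(\sigma,\mathtt p)$-plays have value at least $\mathrm{val}(\mathtt p)$.

If $\sigma$ is adaptive, then $\mathrm{val}$ never decreases along a $(\sigma,\mathtt p)$-play from $\mathtt p$ onwards. The *summary* of the play is the increasing list of the values that $\mathrm{val}$ takes there. Lists are ordered lexicographically, with a proper prefix being smaller.

Among the summaries of $(\sigma,\mathtt p)$-plays, discard those that are proper prefixes of others, and let $\mathrm{smry}(\sigma,\mathtt p)$ be the least remaining one. Let $\mathrm{smry}(\mathtt p)$ be its maximum over all adaptive $\sigma$. An adaptive strategy $\sigma$ is *strongly adaptive* if $\mathrm{smry}(\sigma,\mathtt p)=\mathrm{smry}(\mathtt p)$ for every $\mathtt p$.

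## 3 Uninitialized Adaptive Strategies

We first show by example what an adaptive strategy may do when it is not reset. We then define the strategies that avoid this behavior, compute them, and determine when they exist.

*Motivating Example.* Let $\varphi=\boxdot p$. The arena has two vertices of Player 0 and all four edges. Vertex $0$ is labelled $\emptyset$ and vertex $1$ is labelled $\{p\}$. Let $\sigma$ always move to $1$, except that $\sigma(01)=0$.

This strategy is adaptive. After the prefix $01$ the value $1111$ is already lost, so one more violation costs nothing. However, an observer who arrives at the second step sees the play $101^\omega$. Its value is $0111$, although $1111$ could have been enforced. The strategy that always moves to $1$ is optimal for every observer.

### 3.1 Definitions

For a possibly empty path $\mathtt r$, the *shift* of $\sigma$ by $\mathtt r$ is given by $\sigma_{\mathtt r}(\mathtt q)=\sigma(\mathtt{rq})$, for all play prefixes $\mathtt q$ such that $\mathtt{rq}$ is a path. It describes the controller when it is started in the memory state left behind by $\mathtt r$.

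**Definition 1.** A strategy $\sigma$ is *uninitialized adaptive* if, for all such $\mathtt r$ and $\mathtt q$, every $(\sigma_{\mathtt r},\mathtt q)$-play has value at least $\mathrm{val}(\mathtt q)$. It is *uninitialized strongly adaptive* if, in addition, $\mathrm{smry}(\sigma_{\mathtt r},\mathtt q)=\mathrm{smry}(\mathtt q)$ for all such $\mathtt r$ and $\mathtt q$.

Such strategies can fail to exist in two ways.

**Example 1 (Conflict).** Let $\varphi=\boxdot p\Rightarrow\boxdot q$. A vertex $s$ labelled $\{p\}$ leads to a vertex $t$ labelled $\emptyset$. There, Player 0 chooses between two paths, labelled $\emptyset^\omega$ and $\{q\}\{p\}^\omega$. Starting from $s$, the choices yield $0000$ and $0001$. Starting from $t$, they yield $1111$ and $0001$. No move after $st$ is optimal for both starting points.

**Example 2 (Postponement).** Let $\varphi=\mathbf F(p\wedge\mathbf{XX}q)$. At a vertex $v$ labelled $\emptyset$, Player 0 can either visit a vertex labelled $\{p\}$ and return, or exit to a sink labelled $\{q\}$. He achieves $1111$ from $v$ by looping once and then exiting. Since each visit to $v$ might be the starting point, he may never exit. But looping forever yields $0000$.

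**Problem 1.** Given an rLTL game, decide whether it has an uninitialized (strongly) adaptive strategy, and compute one if so.

### 3.2 Computing Uninitialized Adaptive Strategies

We collect the demands of all starting points in a single language. For $w\in\Sigma^+$, let
$$\mathrm{Res}(w)=\{u^{-1}L_b\mid u\text{ is a nonempty suffix of }w,\ b\in\mathbb B_4\}.$$
These sets are the states of a deterministic monitor, because
$$\mathrm{Res}(wa)=\{a^{-1}R\mid R\in\mathrm{Res}(w)\}\cup\mathrm{Res}(a).\tag{1}$$
Let $K$ be the number of such sets. Then $K\le 2^{2^T}$, which is triply exponential in $|\varphi|$.

Call a language $R$ *enforceable from $v$* if Player 0 has a strategy under which every play $v\rho$ satisfies $\lambda(\rho)\in R$. The *obligation* $O(\mathtt p)$ is the intersection of all members of $\mathrm{Res}(\lambda(\mathtt p))$ that are enforceable from the last vertex of $\mathtt p$. A play $\mathtt p\rho$ *meets the obligation at $\mathtt p$* if $\lambda(\rho)\in O(\mathtt p)$.

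**Lemma 1.** *A game has an uninitialized adaptive strategy if and only if, for every play prefix $\mathtt p$, there is a strategy $\tau_{\mathtt p}$ such that every $(\tau_{\mathtt p},\mathtt p)$-play meets the obligations at $\mathtt p$ and at all its longer prefixes.*

*Proof.* Let $\mathtt q$ be a nonempty suffix of $\mathtt p$. Then $\mathrm{val}(\mathtt q)\ge b$ if and only if $\lambda(\mathtt q)^{-1}L_b$ is enforceable from the last vertex of $\mathtt p$. Also, $\mathtt q\rho$ has value at least $b$ if and only if $\lambda(\rho)$ lies in this residual. Hence, $\sigma$ is uninitialized adaptive if and only if, for all $\mathtt p$, every $(\sigma,\mathtt p)$-play meets the obligation at $\mathtt p$.

Such a strategy $\sigma$ can serve as every $\tau_{\mathtt p}$, since a $(\sigma,\mathtt p)$-play is also a $(\sigma,\mathtt p')$-play for each of its longer prefixes $\mathtt p'$.

Conversely, define $\sigma$ by induction on the length of the prefix. It *restarts* at the first vertex, and after each move of Player 0 that differs from the move it prescribed. It follows $\tau_{\mathtt p'}$, where $\mathtt p'$ is the prefix at the latest restart. A $(\sigma,\mathtt p)$-play has no restart after $\mathtt p$. So it is a $(\tau_{\mathtt p'},\mathtt p')$-play for a prefix $\mathtt p'$ of $\mathtt p$, and it meets the obligation at $\mathtt p$. ∎

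The lemma leads to the following algorithm.

*Step 1.* For each of the at most $2^T$ residuals, compute the vertices from which it is enforceable. To do so, determinize the tableau automaton with the appropriate initial states and solve the product parity game.

*Step 2.* Build the product of the arena with the monitor (1). Its vertices are the pairs $(v,\mathrm{Res}(\lambda(\mathtt p)))$, where $\mathtt p$ is a play prefix ending in $v$. Such a pair determines $O(\mathtt p)$, and we label it with $(\lambda(v),O(\mathtt p))$.

*Step 3.* Build a Büchi automaton over these labels that accepts if some obligation is violated. It waits, at some position guesses a type outside the current obligation, and checks with the tableau that the rest of the word has this type. It has only $2^{O(|\varphi|)}$ states. Determinize and complement it to obtain a parity automaton $\mathcal D$.

*Step 4.* Solve the product of the arena from Step 2 with $\mathcal D$. This parity game has at most $|V|\cdot K\cdot 2^{2^{O(|\varphi|)}}$ vertices and $2^{O(|\varphi|)}$ colors. By Lemma 1, the answer is positive if and only if Player 0 wins from every vertex of Step 2, paired with the initial state of $\mathcal D$.

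*Step 5.* In that case, follow a memoryless winning strategy, and reset $\mathcal D$ (but not the monitor) at every restart. It suffices to store the monitor state, the state of $\mathcal D$, and the last prescribed move.

**Theorem 1.** *One can decide whether an rLTL game has an uninitialized adaptive strategy, and compute one if so, with time and memory size polynomial in $|V|\cdot K\cdot 2^{2^{O(|\varphi|)}}$. Both are thus polynomial in the arena and at most triply exponential in the formula.*

Only the monitor contributes the third exponential. Section 4 shows that no algorithm avoids it in general.

### 3.3 Existence of Uninitialized Adaptive Strategies

We now show that Examples 1 and 2 exhibit the only two ways in which a formula can fail.

**Definition 2.** The formula $\varphi$ is *monotone* if, for all $x\in\Sigma^*$ and all $\alpha,\beta\in\Sigma^\omega$ with the same first letter,
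$$\mathcal V(\alpha)<\mathcal V(\beta)\quad\text{implies}\quad\mathcal V(x\alpha)\le\mathcal V(x\beta).$$
It is *progressive* if, for all $y\in\Sigma^+$ and $\alpha\in\Sigma^\omega$ with the same first letter,
$$\mathcal V(y\alpha)\le\max\{\mathcal V(\alpha),\mathcal V(y^\omega)\}.$$

The first letters must agree because the label of a vertex is read before the choice at that vertex is made.

**Lemma 2.** *If $\varphi$ is monotone, then every set $\mathrm{Res}(w)$ is a chain under inclusion, and $K\le 2^{T(T+1)}$.*

*Proof.* Any two members have the form $(xu)^{-1}L_b$ and $u^{-1}L_c$ with $u$ nonempty. Suppose that $\gamma$ lies only in the first and $\gamma'$ only in the second. Then $\mathcal V(u\gamma)<c\le\mathcal V(u\gamma')$ and $\mathcal V(xu\gamma)\ge b>\mathcal V(xu\gamma')$, which contradicts monotonicity. Finally, a chain of sets of types has at most $T+1$ members. ∎

**Theorem 2.** *The following are equivalent for an rLTL formula $\varphi$.*

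1. *Every game with specification $\varphi$ has an uninitialized adaptive strategy.*
2. *Every game with specification $\varphi$ and $V_1=\emptyset$ has one.*
3. *The formula $\varphi$ is monotone and progressive.*

*Deciding whether these conditions hold is PSPACE-complete.*

For the implication from 3 to 1, Lemma 2 shows that among the enforceable demands there is always a strictest one, and Player 0 pursues it. New starting points may make him change his plan infinitely often. Progressiveness guarantees that such a play satisfies all demands anyway.

**Corollary 1.** *For monotone formulas, one can decide in doubly-exponential time whether a game has an uninitialized adaptive strategy, and compute one with doubly-exponential memory if so. Every formula $\boxdot\psi$ is monotone.*

*Proof.* The first claim follows from Theorem 1 and Lemma 2. For $\boxdot\psi$, prepending a word leaves the two middle bits unchanged, can only lower the first bit, and can only raise the last. So the only possible changes are from $1111$ to $0111$ and from $0000$ to $0001$. These cannot reverse a strict inequality. ∎

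**Example 3.** The formulas $\boxdot p$ and $\boxdot(p\Rightarrow\mathbf Fq)$ are also progressive. By the preceding proof, only the case $\mathcal V(\alpha)=0000$ and $\mathcal V(y\alpha)=0001$ needs checking. In that case, $y$ contains a letter satisfying $p$, respectively $\neg p\vee q$, so $\mathcal V(y^\omega)\ge0001$. Hence, both formulas admit uninitialized adaptive strategies in every arena.

## 4 The Cost of a Missing Reset

Our lower bounds rest on one observation. An LTL formula of size polynomial in $n$ can compare two numbers with $2^n$ digits at a single digit, chosen by Player 1. If she chooses last, then Player 0 can enforce the comparison exactly when the numbers agree at all digits. Adaptivity therefore imposes a demand *on the condition that two long numbers are equal*. Without a reset, it imposes this demand for every number in the past.

### 4.1 Addresses and Probes

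Fix $n\ge1$ and let $N=2^{2^n}$. In the arenas below, each vertex is labelled by its own name, so we identify paths with words.

An *address* is a word
$$c_0\langle0\rangle\,c_1\langle1\rangle\cdots c_{2^n-1}\langle2^n-1\rangle.$$
Here, $c_k\in\{\mathsf D_0,\mathsf D_1\}$ is a *digit*, and $\langle k\rangle$ spells $k$ with $n$ *index bits* from $\{\mathsf I_0,\mathsf I_1\}$. The address denotes the number below $N$ with these digits, most significant first. A *block* consists of a letter $\mathsf{beg}$, a letter from a fixed set of *tiles*, an address, and the letter $\mathsf{end}$.

After $\mathsf{end}$, Player 1 may move to the vertex $\mathsf{ask}$, where Player 0 picks an *answer*. Player 1 then writes *probe letters* from $\{\mathsf P_0,\mathsf P_1\}$. The first $n$ of them, padded with zeros if she stops earlier, spell a number $k<2^n$ called the *probe*.

**Lemma 3.** *There are LTL formulas $\mathit{inc}$ and $\mathit{same}$ of size polynomial in $n$ with the following properties on plays that begin with $B_0\cdots B_m\,\mathsf{ask}$, where the $B_j$ are blocks. Their truth at the first letter of a block $B_j$ depends only on these blocks and the probe. Moreover:*

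1. *For $j<m$, the formula $\mathit{inc}$ holds at $B_j$ for all probes if and only if the address of $B_{j+1}$ is that of $B_j$ plus one modulo $N$.*
2. *The formula $\mathit{same}$ holds at $B_0$ for all probes if and only if $B_0$ and $B_m$ have the same address.*

### 4.2 Memory Requirements

Call a game a *safety game* if, for every $b$, each play of value below $b$ has a prefix all of whose extensions to plays have value below $b$.

**Remark 1.** In a safety game, a strategy is adaptive if and only if it never prescribes a bad move. Necessity is clear. For sufficiency, $\mathrm{val}$ does not decrease along a $(\sigma,\mathtt p)$-play after $\mathtt p$. So every prefix of the play has an extension of value at least $\mathrm{val}(\mathtt p)$, and by safety the play itself has such a value. Applying this to all shifts, $\sigma$ is uninitialized adaptive if and only if, for every $\mathtt p$ ending in $V_0$, the move $\sigma(\mathtt p)$ is bad for no nonempty suffix of $\mathtt p$.

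**Theorem 3.** *There are safety games $\mathcal G_n$, with a fixed arena and LTL formulas of size polynomial in $n$, such that*

1. *$\mathcal G_n$ has an adaptive strategy with memory size three,*
2. *$\mathcal G_n$ has an uninitialized adaptive strategy, and*
3. *every uninitialized adaptive strategy for $\mathcal G_n$ has memory size at least $2^{2^{2^n}}$.*

*Proof.* There are two tiles, and one answer for each tile. The vertices $\mathsf{beg}$ and $\mathsf{end}$, the tiles, the digits, and the index bits form a complete graph with self-loops. Further edges lead from $\mathsf{end}$ to $\mathsf{ask}$, from $\mathsf{ask}$ to the answers, and from the answers and probe letters to both probe letters. Player 0 owns only $\mathsf{ask}$, which is visited at most once.

The formula states that, if $\mathsf{ask}$ occurs, then all of the following hold:

- The play begins with $B_0\cdots B_m\,\mathsf{ask}$ for some blocks $B_j$ and some $m\ge1$.
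- Each of $B_0,\dots,B_{m-2}$ satisfies $\mathit{inc}$ and has an address other than $N-1$.
- The block $B_0$ satisfies $\mathit{same}$, and the answer matches the tile of $B_0$.

One may read $B_0\cdots B_{m-1}$ as a table and $B_m$ as a query. A violation is certain $n+1$ steps after $\mathsf{ask}$, so this is a safety game. Answering with the first tile of the play is never a bad move. By Remark 1, this proves the first claim.

Now let $\mathtt p$ end in $\mathsf{ask}$, and call a suffix $\mathtt q$ of $\mathtt p$ *live* if $\mathrm{val}(\mathtt q)=1111$. By Lemma 3, $\mathtt q$ is live exactly when it has the form $B_0\cdots B_m\,\mathsf{ask}$ with $m\ge1$, the addresses of $B_0,\dots,B_{m-1}$ are consecutive without wrapping around, and $B_0$ and $B_m$ have the same address.

A shorter live suffix would begin at some $B_j$ with $0<j<m$. This is impossible, because the address of $B_j$ exceeds that of $B_0$, and hence that of $B_m$. So at most one suffix is live. Answering with its first tile is bad for no suffix, which proves the second claim.

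For the third claim, consider the $2^N$ tables with addresses $0,\dots,N-1$. Any two of them have different tiles at some address $j$. Extend both by the same block with address $j$, followed by $\mathsf{ask}$. In both prefixes, the suffix beginning at table entry $j$ is live, and the two suffixes require different answers. Hence, the two tables must lead to different memory states. ∎

In safety games, the existence of a strategy can nevertheless be decided in less time than it may take to list its states.

**Theorem 4.** *For safety games, the existence of an uninitialized adaptive strategy is decidable in doubly-exponential time.*

### 4.3 Complexity of Deciding Existence

To obtain 3EXPTIME-hardness, we must go beyond safety games. There is a further obstacle. Adaptivity concerns all play prefixes, including those in which Player 0 has written nonsense, so a conflict as in Example 1 must not arise even there.

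We therefore give him a wildcard answer that satisfies all demands from the past but forfeits the current attempt. He may then try again. As in Example 2, the question becomes whether he is forced to postpone success forever.

*The Machine.* Fix a 3EXPTIME-complete language. By [7], it is accepted by an alternating Turing machine $M$ that, on input $x$, stays within $N=2^{2^n}$ cells, where $n\ge|x|$ is polynomial in $|x|$. Configurations are words of length $N$ over a fixed alphabet $\Gamma$, with the state attached to the scanned symbol. Let $C_0$ be the initial configuration.

We may assume that in each step the universal player picks a bit $e$, and then the existential player picks a bit $d$. A cell containing $a$, with neighbors $l$ and $r$, then receives a symbol $\delta(l,a,r,e,d)$. Missing neighbors count as blank, and halting configurations repeat. The input is accepted if the existential player can force a configuration that contains an *accepting symbol*, that is, a symbol carrying the accepting state.

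*The Arena.* The tiles are the tuples $(l,a,r,e,d)$. For a block $B$ with this tile, let $\mathrm{old}(B)=a$ and $\mathrm{new}(B)=\delta(l,a,r,e,d)$. The letter $\mathsf{beg}$ comes in two versions, $\mathsf{beg}_0$ and $\mathsf{beg}_1$. The answers are the elements of $\Gamma$ and the wildcard $*$. The arena does not depend on $x$:

| Vertices | Owner | Successors |
|---|---|---|
| $\mathsf{start}$ | Player 1 | $\mathsf{beg}_0$, $\mathsf{beg}_1$, $\mathsf{resign}$ |
| $\mathsf{beg}_0$, $\mathsf{beg}_1$, tiles, digits, index bits | Player 0 | tiles, digits, index bits, $\mathsf{end}$, $\mathsf{start}$ |
| $\mathsf{end}$ | Player 1 | $\mathsf{beg}_0$, $\mathsf{beg}_1$, $\mathsf{ask}$ |
| $\mathsf{ask}$ | Player 0 | answers |
| answers, probe letters | Player 1 | probe letters, $\mathsf{start}$ |
| $\mathsf{resign}$ | Player 1 | $\mathsf{resign}$ |

*The Formula.* Cut a sequence of blocks into *rows* after each block with address $N-1$. The sequence is *legal* if the following hold:

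- **(L1)** The first address is $0$, and the old symbols of the first row spell a prefix of $C_0$ padded with blanks.
- **(L2)** All tiles of a row carry the same pair $(e,d)$, and the row begins with $\mathsf{beg}_e$.
- **(L3)** Consecutive tiles $(l,a,r,e,d)$ and $(l',a',r',e,d)$ of a row satisfy $l'=a$ and $a'=r$. Moreover, $l$ is blank in the first block of a row, and $r$ is blank in a block with address $N-1$.

Note that legality does not relate one row to the next.

A *round* runs from one visit to $\mathsf{start}$ until the next, or forever if there is no next visit. It is *won* if it begins with $\mathsf{start}\,B_0\cdots B_m$ for a legal sequence such that one of the following holds:

- **(W1)** The next letter is $\mathsf{beg}_0$ or $\mathsf{beg}_1$, and $\mathrm{old}(B_m)$ is accepting.
- **(W2)** The next letter is $\mathsf{ask}$, the answer is $\mathrm{old}(B_m)$, and $B_0,\dots,B_{m-1}$ satisfy $\mathit{inc}$.

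Let $\mathit{won}$ state that a won round begins at the current position. Let $\mathit{foul}$ state that $n+1$ consecutive probe letters begin there. Let $\mathit{cell}$ state that the play from the current position has the form $B_0\cdots B_m\,\mathsf{ask}\cdots$, where

- exactly one of $B_0,\dots,B_{m-1}$ has address $N-1$,
- $B_0$ satisfies $\mathit{same}$, and
- the answer is $\mathrm{new}(B_0)$ or $*$.

These are LTL formulas of polynomial size (see Appendix B). The specification is
$$\varphi_x=\bigl(\mathsf{start}\wedge\mathbf F(\mathit{won}\vee\mathit{foul}\vee\mathsf{resign})\bigr)\ \vee\ \bigl(\mathsf{beg}\wedge(\mathit{cell}\vee\mathbf F\,\mathsf{resign})\bigr).$$

Player 0 can always win a round by cheating, so adaptivity from $\mathsf{start}$ obliges him to succeed. Adaptivity from the beginnings of blocks forbids him to defend a false symbol when he is asked about it.

**Lemma 4.** *If $M$ accepts $x$, then this game has an uninitialized strongly adaptive strategy. If $M$ rejects $x$, then it has no uninitialized adaptive strategy.*

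Theorem 1 gives the matching upper bound for adaptive strategies. For strongly adaptive strategies, we use tree automata.

**Lemma 5.** *One can decide in triply-exponential time whether an rLTL game has an uninitialized strongly adaptive strategy, and compute one with triply-exponential memory if so.*

Together, Theorem 1 and Lemmas 4 and 5 give our main result.

**Theorem 5.** *Deciding whether an rLTL game has an uninitialized adaptive strategy is 3EXPTIME-complete. So is deciding whether it has an uninitialized strongly adaptive strategy. Both lower bounds hold for a fixed arena and LTL formulas.*

## 5 Conclusion

The doubly-exponential bound for adaptive synthesis depends on the controller knowing when the play began. Without this knowledge, adaptive strategies may not exist, deciding their existence is 3EXPTIME-complete, and they may need triply-exponential memory. Monotone formulas avoid the additional exponential, and the formulas that are both monotone and progressive are exactly those for which an uninitialized adaptive strategy always exists.

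We have not characterized the formulas that always admit uninitialized *strongly* adaptive strategies. It would also be useful to know what a controller should do when starting points conflict, as they can for $\boxdot p\Rightarrow\boxdot q$.

## References

1. S. Almagor, O. Kupferman. Good-enough synthesis. CAV 2020.
2. C. Baier, J.-P. Katoen. *Principles of Model Checking*. MIT Press, 2008.
3. P. Bouyer, N. Fijalkow, M. Randour, P. Vandenhove. How to play optimally for regular objectives? ICALP 2023. arXiv:2210.09703.
4. L. Bozzelli, A. Murano, L. Sorrentino. Alternating-time temporal logics with linear past. *Theoretical Computer Science* 813, 2020.
5. C. S. Calude, S. Jain, B. Khoussainov, W. Li, F. Stephan. Deciding parity games in quasipolynomial time. STOC 2017.
6. Y. Cao, S. Schewe, Q. Tang, S. Zhu. Optimal LTLf synthesis. arXiv:2605.11544, 2026.
7. A. K. Chandra, D. Kozen, L. J. Stockmeyer. Alternation. *Journal of the ACM* 28, 1981.
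8. H. Gimbert, W. Zielonka. When can you play positionally? MFCS 2004.
9. H. Gimbert, W. Zielonka. Games where you can play optimally without any memory. CONCUR 2005.
10. E. Grädel, W. Thomas, T. Wilke (eds.). *Automata, Logics, and Infinite Games*. LNCS 2500, 2002.
11. T. A. Henzinger, S. C. Krishnan, O. Kupferman, F. Y. C. Mang. Synthesis of uninitialized systems. ICALP 2002.
12. S. Krishna, K. Mallik, A. Sharma Suman. Adaptive strategies for GR(1) games. arXiv:2608.28391, 2026.
13. D. E. Muller, P. E. Schupp. Simulating alternating tree automata by nondeterministic automata. *Theoretical Computer Science* 141, 1995.
14. S. P. Nayak, D. Neider, M. Zimmermann. Robustness-by-construction synthesis: Adapting to the environment at runtime. arXiv:2204.10912, 2022.
15. N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. LICS 2006.
16. J. H. Reif. The complexity of two-player games of incomplete information. *Journal of Computer and System Sciences* 29, 1984.
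17. A. P. Sistla, E. M. Clarke. The complexity of propositional linear temporal logics. *Journal of the ACM* 32, 1985.
18. L. J. Stockmeyer. *The Complexity of Decision Problems in Automata Theory and Logic*. PhD thesis, MIT, 1974.
19. P. Tabuada, D. Neider. Robust linear temporal logic. CSL 2016. arXiv:1510.08970.
20. W. Thomas. Automata on infinite objects. In *Handbook of Theoretical Computer Science*, vol. B, 1990.

## A Proof of Theorem 2

Condition 1 trivially implies condition 2.

*Condition 2 implies condition 3.* Suppose that $\varphi$ is not monotone. Then there are $x$, a letter $a$, and words $\alpha',\beta'$ with
$$\mathcal V(a\alpha')<\mathcal V(a\beta')\quad\text{and}\quad\mathcal V(xa\alpha')>\mathcal V(xa\beta').$$
The words that can replace $\alpha'$ without changing these values form a nonempty $\omega$-regular language. So we may take $\alpha'$ ultimately periodic, and likewise $\beta'$.

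Build a one-player arena from a path labelled $xa$ whose last vertex $v$ leads to two lassos, labelled $\alpha'$ and $\beta'$. After this path, the starting point at its first vertex requires the first lasso. The starting point at $v$ requires the second. So no uninitialized adaptive strategy exists.

Now suppose that $\varphi$ is not progressive, as witnessed by $y$ and $\alpha=a\alpha'$. Again, we may take $\alpha'$ ultimately periodic. Build a one-player arena from a cycle labelled $y$ whose first vertex $v$ has an exit to a lasso labelled $\alpha'$. Then
$$\mathrm{val}(v)\ge\mathcal V(y\alpha)>\max\{\mathcal V(\alpha),\mathcal V(y^\omega)\}.$$
An uninitialized adaptive strategy cannot exit at any visit to $v$, because the play from that visit would have value $\mathcal V(\alpha)$. So its play from $v$ has value $\mathcal V(y^\omega)<\mathrm{val}(v)$, a contradiction.

*Condition 3 implies condition 1.* We construct the strategies $\tau_{\mathtt p}$ of Lemma 1. By Lemma 2, each set $\mathrm{Res}(w)$ is a finite chain, and it contains $\Sigma^\omega$. Hence, every obligation is the least enforceable member of its chain. In particular, it is enforceable.

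Starting at $\mathtt p$, Player 0 follows a strategy that enforces the current obligation. Write $O_t$ for the obligation at time $t$, and let $a$ be the label of the vertex at time $t+1$. By (1), the language $a^{-1}O_t$ belongs to the next chain, and the remainder of his current strategy enforces it. Therefore,
$$O_{t+1}\subseteq a^{-1}O_t.\tag{2}$$
If equality holds, he keeps his strategy. Otherwise, we call $t+1$ a *switching time*, and he changes to a strategy that enforces $O_{t+1}$.

Fix a resulting play, and let $\gamma_t$ be its sequence of labels strictly after time $t$. By (2), $\gamma_{t+1}\in O_{t+1}$ implies $\gamma_t\in O_t$. So it suffices to show $\gamma_t\in O_t$ for arbitrarily large $t$. This is immediate if there are only finitely many switching times.

Otherwise, infinitely many switching times share the same chain $S$ and the same obligation $R$. Since $R$ is $\omega$-regular, there is an equivalence of finite index on $\Sigma^+$ such that replacing the factors of an infinite product by equivalent ones preserves membership in $R$ [20]. By Ramsey's theorem, there are such switching times $t_0<t_1<\cdots$, with $t_0$ as large as we like, for which the words $y_i$ read at times $t_{i-1}+1,\dots,t_i$ are all equivalent. Put $y=y_1$. As $\gamma_{t_0}=y_1y_2\cdots$, it remains to prove $y^\omega\in R$.

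Apply (2) along $y$. The last inclusion is strict, because $t_1$ is a switching time. Thus,
$$R\subsetneq y^{-1}R.\tag{3}$$

Let $w$ be the label sequence up to time $t_0$. Then $\mathrm{Res}(w)=\mathrm{Res}(wy)=S$, so (1) gives $\mathrm{Res}(wy^k)=S$ for all $k$. The map $f(R')=y^{-1}R'$ preserves inclusion and sends the finite chain $S$ into itself. Hence, for $k=|S|$, every member of $f^k(S)$ is a fixed point of $f$.

By (3), $R$ is not a fixed point, so $R\notin f^k(S)$. The suffixes of $wy^k$ that are longer than $y^k$ contribute exactly $f^k(S)$ to $\mathrm{Res}(wy^k)$. It follows that $R=u^{-1}L_b$ for some $b$ and some nonempty suffix $u$ of $y^k$.

Both $u$ and $uy$ are suffixes of $y^{k+1}$. So $uy=\tilde yu$ for a nonempty word $\tilde y$. This word has the same first letter as $u$ and satisfies $\tilde y^\omega=uy^\omega$.

Use (3) to pick $\gamma\in y^{-1}R\setminus R$, and let $\alpha=u\gamma$. Then $\mathcal V(\alpha)<b$, while $\mathcal V(\tilde y\alpha)=\mathcal V(uy\gamma)\ge b$. Since $\varphi$ is progressive, $\mathcal V(\tilde y^\omega)\ge b$. This says that $uy^\omega\in L_b$, that is, $y^\omega\in R$.

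*Membership in PSPACE.* A type has polynomial size, and it determines the value and the first letter of a word. Whether a set of subformulas is the type of some word is an LTL satisfiability question, and hence in PSPACE [17]. We show that a failure of either condition can be found in nondeterministic polynomial space.

To refute monotonicity, guess the types of $\alpha$ and $\beta$, with the same first letter. Guess $x$ letter by letter from right to left, updating both types, and compare the values before and after.

To refute progressiveness, guess the type of $\alpha$ and a candidate $\eta$ for the type of $y^\omega$. Guess $y$ from right to left, updating both. Check that the second type returns to $\eta$, and that every until-subformula is, somewhere on this cycle, either false or has a true right operand. By correctness of the tableau, these checks succeed exactly when $\eta$ is the type of $y^\omega$. Finally, compare the first letters and the three values.

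*PSPACE-hardness.* We reduce from LTL unsatisfiability [17]. Given $\psi$, take fresh propositions $p$ and $q$, and let $\varphi=\mathbf F\psi\wedge(p\leftrightarrow\mathbf Fq)$. If $\psi$ is unsatisfiable, then $\mathcal V$ is constant and both conditions hold.

Otherwise, let $\beta$ be a model of $\psi$ in which $p$ and $q$ never hold. Obtain $\alpha$ from $\beta$ by adding $q$ at the second position. Then $\mathcal V(\alpha)<\mathcal V(\beta)$, but $\mathcal V(\{p\}\alpha)>\mathcal V(\{p\}\beta)$. So $\varphi$ is not monotone. ∎

## B Proof of Lemma 3

Evaluated at $\mathsf{ask}$, the formula
$$\pi_i=\mathbf X^{i+1}\mathsf P_1\wedge\bigwedge_{j=2}^{i}\mathbf X^j(\mathsf P_0\vee\mathsf P_1)$$
states that bit $i$ of the probe $k$ is one. Hence,
$$\mathit{sel}=(\mathsf D_0\vee\mathsf D_1)\wedge\bigwedge_{i=1}^n\Bigl(\mathbf X^i\mathsf I_1\leftrightarrow\bigl(\neg\mathsf{ask}\ \mathbf U\ (\mathsf{ask}\wedge\pi_i)\bigr)\Bigr)$$
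holds at exactly one position of each block, namely at its digit $c_k$.

At the first letter of a block, the next three formulas state that $c_k$ is one, that all less significant digits are one, and that the block is followed by $\mathsf{ask}$:
$$
\begin{aligned}
\mathit{one}&=\neg\mathit{sel}\ \mathbf U\ (\mathit{sel}\wedge\mathsf D_1),\\
\mathit{carry}&=\neg\mathit{sel}\ \mathbf U\ \bigl(\mathit{sel}\wedge\mathbf X(\neg\mathsf D_0\ \mathbf U\ \mathsf{end})\bigr),\\
\mathit{last}&=\neg\mathsf{end}\ \mathbf U\ (\mathsf{end}\wedge\mathbf X\,\mathsf{ask}).
\end{aligned}
$$
Adding one modulo $N$ flips a digit exactly when all less significant digits are one. Writing $\oplus$ for exclusive or, we can therefore take
$$
\begin{aligned}
\mathit{inc}&=\mathbf X\bigl(\neg\mathsf{beg}\ \mathbf U\ (\mathsf{beg}\wedge\mathit{one})\bigr)\leftrightarrow(\mathit{one}\oplus\mathit{carry}),\\
\mathit{same}&=\mathit{one}\leftrightarrow\bigl(\neg\mathsf{ask}\ \mathbf U\ (\mathsf{beg}\wedge\mathit{last}\wedge\mathit{one})\bigr).
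\end{aligned}
$$
Each formula checks the required relation at digit $k$. So it holds for all probes if and only if the relation holds. ∎

The other conditions in Section 4 also have LTL formulas that can be constructed in polynomial time. The shape of a block is described by an ordinary $n$-bit counter. The addresses $0$ and $N-1$ are recognized by the absence of $\mathsf D_1$ and $\mathsf D_0$, respectively, which also identifies the ends of rows. Condition (L1) names the first $|x|$ symbols and requires blanks in the rest of the row. Each remaining condition on tiles compares a tile, taken from a fixed set, with the first letter of its block, with the next tile, or with the next answer.

## C Proof of Theorem 4

As in [14], take deterministic parity automata for the five languages $L_b$. For a play prefix $\mathtt q$, let $z(\mathtt q)$ consist of its last vertex and the five states reached on $\lambda(\mathtt q)$. The set $Z$ of these tuples has size at most $|V|\cdot2^{2^{O(|\varphi|)}}$.

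The tuple $z(\mathtt qv)$ is determined by $z(\mathtt q)$ and $v$. The value $\mathrm{val}(\mathtt q)$ is determined by $z(\mathtt q)$, and it can be computed in doubly-exponential time by solving parity games.

By Remark 1, a safety game has no uninitialized adaptive strategy if and only if there is a prefix $\mathtt p$ ending in $V_0$ with the following property: for each successor $v$ of its last vertex, some nonempty suffix $\mathtt q_v$ of $\mathtt p$ satisfies $\mathrm{val}(\mathtt q_vv)<\mathrm{val}(\mathtt q_v)$.

To find such a prefix, guess it vertex by vertex while maintaining one register for each $v\in V$. The register is idle until the guessed beginning of $\mathtt q_v$. From then on, it holds the tuple of the part of $\mathtt q_v$ read so far. This is a reachability problem in a graph with $|V|\cdot(|Z|+1)^{|V|}$ nodes, which is doubly exponential in the size of the game. ∎

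## D Proof of Lemma 4

*Suppose that $M$ accepts $x$.* Fix a winning strategy of the existential player. Player 0 plays a round *honestly* as follows.

He writes blocks with consecutive addresses modulo $N$, beginning with $0$. For row $i=0,1,\dots$, he reads $e$ from the first letter of the row and picks $d$ according to the winning strategy. He writes the tiles of the current configuration $C_i$ with this pair $(e,d)$, which determines $C_{i+1}$. If he is asked after a block $B$, he answers $\mathrm{old}(B)$. As soon as (W1) holds, he moves to $\mathsf{start}$.

Unless Player 1 resigns, an honest round is won. Either she asks and (W2) holds, or an accepting symbol is eventually written and (W1) holds.

Define $\sigma$ as follows. If the prefix contains $\mathsf{start}$, and Player 0 has played honestly since its last occurrence, then $\sigma$ continues honestly. Otherwise, $\sigma$ answers $*$ at $\mathsf{ask}$ and moves to $\mathsf{start}$ from every other vertex of Player 0.

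Fix any prefix $\mathtt p=\mathtt{rq}$ with $\mathtt q$ nonempty. Every $(\sigma,\mathtt p)$-play visits $\mathsf{resign}$, or eventually stays among the probe letters, or contains an honest round that begins after $\mathtt p$. We check the requirement of Definition 1 according to the first letter of $\mathtt q$.

If $\mathtt q$ begins with $\mathsf{start}$, then these three possibilities yield $\mathsf{resign}$, $\mathit{foul}$, or $\mathit{won}$. So every $(\sigma_{\mathtt r},\mathtt q)$-play has value $1111$. If $\mathtt q$ begins with neither $\mathsf{start}$ nor $\mathsf{beg}$, then all its extensions have value $0000$, and nothing is required.

Now let $\mathtt q$ begin with $\mathsf{beg}$. We may assume that $\mathrm{val}(\mathtt q)=1111$ and that $\mathtt q$ does not contain $\mathsf{resign}$. Player 1 is never forced to move to $\mathsf{ask}$ or $\mathsf{resign}$. Hence, $\mathtt q$ contains $\mathsf{ask}$, and Player 0 can enforce $\mathit{cell}$ on the plays in which she does not resign. There are two cases.

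- The first $\mathsf{ask}$ of $\mathtt q$ has already been answered. Then the truth of $\mathit{cell}$ depends only on how Player 1 completes the probe. So $\mathit{cell}$ holds on every extension of $\mathtt q$.
- The first $\mathsf{ask}$ is the last letter of $\mathtt q$. Then $\mathtt q=B_0\cdots B_m\,\mathsf{ask}$, and exactly one of $B_0,\dots,B_{m-1}$ has address $N-1$. By Lemma 3, the blocks $B_0$ and $B_m$ have the same address. If $\sigma$ answers $*$, then $\mathit{cell}$ holds. Otherwise, $\mathtt q$ lies in an honest round, so $B_0$ and $B_m$ describe the same tape cell in consecutive configurations. The answer is $\mathrm{old}(B_m)=\mathrm{new}(B_0)$, and again $\mathit{cell}$ holds.

Thus, $\sigma$ is uninitialized adaptive.

It remains to consider summaries. If $\mathrm{val}(\mathtt q)=1111$, or if $\mathtt q$ begins with neither $\mathsf{start}$ nor $\mathsf{beg}$, then only one summary is possible. Otherwise, $\mathtt q$ begins with $\mathsf{beg}$ and $\mathrm{val}(\mathtt q)=0000$. Some $(\sigma_{\mathtt r},\mathtt q)$-play then reaches $\mathsf{start}$ and continues to $\mathsf{resign}$. Hence, $\mathrm{smry}(\sigma_{\mathtt r},\mathtt q)=(0000,1111)$. This is optimal, because no other truth values occur. So $\sigma$ is uninitialized strongly adaptive.

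*Suppose that $M$ rejects $x$.* We first show that $\mathrm{val}(\mathsf{start})=1111$. Player 0 writes the first row truthfully. After the next letter $\mathsf{beg}_e$, he writes a block with address $0$ and tile $(l,a,r,e,0)$, where $l$ and $r$ are blank and $a$ is accepting. If he is asked at any point, he answers with the old symbol of the last block. The sequence is legal and its addresses are consecutive. So he wins the round unless Player 1 resigns.

Assume that $\sigma$ is uninitialized adaptive. We construct a $(\sigma,\mathsf{start})$-play of value $0000$, which is a contradiction.

Call a legal sequence $B_0\cdots B_j$ *correct* if each $B_i$ has address $i\bmod N$, and $\mathrm{old}(B_i)$ is the symbol at that address in $C_{\lfloor i/N\rfloor}$. Here, $C_{h+1}$ is the successor of $C_h$ under the pair $(e,d)$ of row $h$.

Player 1 never resigns, and she writes exactly $n$ probe letters after each answer. In each round, she opens each row with the bit $e$ prescribed by a winning strategy of the universal player. At $\mathsf{end}$, she moves to $\mathsf{ask}$ if and only if the round so far is not $\mathsf{start}$ followed by a correct sequence.

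By (L2), the correct sequences that arise follow her strategy, so none of their old symbols is accepting. As she only continues after correct sequences, (W1) never holds.

When she asks, (W2) fails at once unless the round so far consists of a legal sequence $B_0\cdots B_j$. In that case, $B_j$ is the first incorrect block, and there are two possibilities.

- The address of $B_j$ is wrong. Then $j\ge1$ by (L1). By Lemma 3, she can choose a probe for which $\mathit{inc}$ fails at $B_{j-1}$. So (W2) fails.
- The address is right, but $\mathrm{old}(B_j)$ is wrong. Then $j\ge N$ by (L1). The block $B_{j-N}$ lies in a complete correct row, so by (L2) and (L3) the right symbol is $\mathrm{new}(B_{j-N})$. The suffix $\mathtt q=B_{j-N}\cdots B_j\,\mathsf{ask}$ has $\mathrm{val}(\mathtt q)=1111$, because the answer $*$ satisfies $\mathit{cell}$ for every probe. Since $\sigma$ is uninitialized adaptive and Player 1 need not resign, $\sigma$ must answer $\mathrm{new}(B_{j-N})$ or $*$. Both differ from $\mathrm{old}(B_j)$, so (W2) fails.

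The resulting play contains no won round, no foul, and no resignation. Its value is therefore $0000$. ∎

## E Proof of Lemma 5

We use the tuples $z(\mathtt q)\in Z$ from Appendix C.

First, a strategy that is adaptive at $\mathtt q$ and at all its extensions can be completed to an adaptive strategy, by following a fixed adaptive strategy at all other prefixes. Indeed, if a play reaches $\mathtt q$ from a shorter prefix $\mathtt p$ by following the fixed strategy, then $\mathrm{val}(\mathtt q)\ge\mathrm{val}(\mathtt p)$. So $\mathrm{smry}(\mathtt q)$ depends only on the continuations of $\mathtt q$ and their values, and hence only on $z(\mathtt q)$.

View a strategy as a tree with directions $V$ in which the node $\mathtt p$ is labelled $\sigma(\mathtt p)$. We build an alternating parity tree automaton. A copy of the automaton at node $\mathtt p=\mathtt{rq}$ stores $z=z(\mathtt q)$ and updates it as it moves. To *follow the strategy* means to move in the direction of the label at vertices of Player 0, and along an edge of the arena at vertices of Player 1. There are three kinds of states.

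- The state $\mathrm{Enf}(z,b)$ follows the strategy, branches universally, and uses the colors of the automaton for $L_b$. It checks that all $(\sigma_{\mathtt r},\mathtt q)$-plays have value at least $b$.
- For an increasing list $s$ of truth values, the state $\mathrm{Seq}(z,s)$ follows the strategy and branches existentially. It checks that, along some finite continuation, $\mathrm{val}$ takes exactly the values in $s$, in this order. We also include the dual states, which check the negation.
- The state $\mathrm{All}(z)$ checks that the label is a successor of the current vertex, launches $\mathrm{Enf}(z,\mathrm{val}(z))$, and sends an updated copy of itself along every edge, regardless of the label. It checks that $\sigma_{\mathtt r}$ is adaptive at $\mathtt q$ and at all its extensions.

Suppose that $\mathrm{All}(z)$ accepts. Then the lists accepted by $\mathrm{Seq}(z,\cdot)$ are exactly the nonempty prefixes of summaries of $(\sigma_{\mathtt r},\mathtt q)$-plays. This set determines $\mathrm{smry}(\sigma_{\mathtt r},\mathtt q)$. There are only 31 increasing lists, so the condition $\mathrm{smry}(\sigma_{\mathtt r},\mathtt q)=s$ is a Boolean combination $\mathrm{Sum}(z,s)$ of constantly many of these checks.

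Altogether, there are $O(|Z|)$ states. Nonemptiness of an alternating parity tree automaton can be decided, and a finite-state accepted tree computed, in time exponential in a polynomial of its numbers of states, directions, and labels [13,10]. Here, this is triply exponential in the size of the game.

We first compute $\mathrm{smry}(z)$ for every $z\in Z$, as the largest $s$ for which $\mathrm{All}(z)\wedge\mathrm{Sum}(z,s)$ accepts some tree.

We then modify $\mathrm{All}(z)$ in two ways. It additionally launches $\mathrm{Sum}(z,\mathrm{smry}(z))$. Also, along each edge to a vertex $v$, it sends a fresh copy $\mathrm{All}(z(v))$, which treats $v$ as a new starting point. The root sends $\mathrm{All}(z(v))$ in each direction $v$.

At each play prefix there is now a copy for every nonempty suffix. So the automaton accepts exactly the trees that represent uninitialized strongly adaptive strategies, and one more nonemptiness test proves the lemma. ∎
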